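# Three Regimes for the Cost of Parameterized Convex Minorants with Several Convex Optimizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameterized convex minorant (PCM) method of Kim and Kim recovers a near-global minimizer of a non-convex objective from one convex optimization. Its universal approximation theorem comes without a rate. In this study, the worst-case cost of uniform accuracy $\epsilon$ is classified when $q$ convex optimizations are allowed, under the regularity assumption of that theorem. The cost is the Lipschitz constant of the minorants divided by the solver tolerance. Let the parameter have dimension $n\ge2$ and the optimization variable have dimension greater than $2n$. For $q=1$, a classical argument shows that the cost has no computable bound. It is proven that a second convex optimization reduces the cost to an exponential of a power of $1/\epsilon$, in every dimension. The cost stays exponential for all $2\le q\le n/2$, even for objectives with unique minimizers, and it is polynomial as soon as $q>n/2$. The upper bounds are realized by extended parameterized log-sum-exp networks, and the lower bounds hold for every architecture.

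## I. Introduction

In parametric optimization, an objective $f(x,u)$ is minimized over $u$ for many values of a parameter $x$. Amortized optimization moves most of this work offline by learning either the minimizer or the objective [2]. Kim and Kim [1] proposed to learn the objective as a *parameterized convex minorant* (PCM) plus a nonnegative gap that vanishes at the minimizer of the PCM. One convex optimization then minimizes the approximator globally. They proved universal approximation for objectives whose minimizer sets admit continuous approximate selections.

That theorem does not bound the size or conditioning of the approximator. Qualitative results are also available for learned minimizer functions [3], and resource bounds have been obtained for convex objectives [4]. For non-convex objectives, Wang, Patrinos, and Bemporad [5] proposed a minimum of several surrogates, which are minimized by parallel convex optimizations. This raises the question of how many convex optimizations a reasonable rate requires.

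The number of continuous branches needed to solve a problem is a classical invariant, the Schwarz genus [6]. It was applied to algorithms by Smale [7] and to motion planning by Farber [8]. It gives no obstruction here, because one branch exists by assumption. The difficulty is the complexity of that branch. Finding it is a problem of extending a continuous map, and such problems are undecidable through the word problem for groups, as exploited for distributed tasks in [9]. They remain undecidable for simply connected targets [10]. It is therefore unclear whether any number of branches independent of the dimension gives even a computable rate.

In this study, it is shown that two branches give a singly exponential rate in every dimension. It is also shown that exactly $\lfloor n/2\rfloor+1$ branches are needed for a polynomial rate, where $n$ is the parameter dimension and the optimization variable has dimension at least $2n$. The key to the first result is that all one-branch solutions become homotopic when regarded as two-branch solutions. Their common homotopy class can be reconstructed by solving linear equations over the integers.

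Several known ideas are used. The description of branches by joins, the cup-product lower bound, and the upper bound by dimension and connectivity go back to [6], and they are made quantitative here. The computation with fundamental groups of mapping spaces follows the strategy of Filakovský and Vokřínek [12]. Lemma 7 rests on polynomial-time Postnikov systems [11]. Its closest predecessors are the exponential representatives of homotopy classes in [13] and the quantitative null-homotopies for fixed targets in [14], [15].

Section II formulates the problem. Section III states the classification and the upper bounds. Section IV constructs the worst-case examples, and Section V discusses limitations. The longer proofs are in the appendices.

## II. Preliminaries

### A. Parametric optimization and candidate lists

Let $X=[-1,1]^n$ and $U=[-1,1]^m$, with the maximum norm on these sets and on their product. The letters $c,C$ denote positive constants that depend only on $n,m,q$ and may change between occurrences. Triangulations of $X$, $U$, and $X\times U$ are the standard (Kuhn) triangulations of uniform grids.

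Let $\mathcal F$ be the class of 1-Lipschitz objectives $f:X\times U\to\mathbb R$ satisfying the following condition from [1].

**Assumption 1.** For every $\delta>0$, some continuous map $X\to U$ has its graph in the $\delta$-neighborhood of the graph of $x\mapsto\arg\min_u f(x,u)$.

This holds whenever the minimizer is unique for every $x$. The *regret*
$$\operatorname{reg}(x,u)=f(x,u)-\min_{u'\in U}f(x,u')$$
is 2-Lipschitz. Hence, for $f\in\mathcal F$ and $\epsilon>0$, there is a continuous $h_0:X\to U$ of regret at most $\epsilon$, and
$$\operatorname{dist}\big((x,u),\operatorname{Graph}(h_0)\big)\le2\epsilon\quad\Longrightarrow\quad\operatorname{reg}(x,u)\le5\epsilon.\tag{1}$$

**Definition 1 (Candidate list).** Maps $h_1,\dots,h_q:X\to U$ form an *$\epsilon$-list* for $f$ if $\min_i\operatorname{reg}(x,h_i(x))\le\epsilon$ for all $x$. The number $\Lambda_q(\epsilon)$ is the infimum of all $\Lambda\ge1$ such that every $f\in\mathcal F$ has an $\epsilon$-list of $q$ maps that are $\Lambda$-Lipschitz.

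### B. PCM approximators and problem formulation

Let $g_1,\dots,g_q$ be continuous functions on $X\times U$ that are convex in $u$. Let $\phi_1,\dots,\phi_q$ be arbitrary auxiliary functions. Given solver outputs $\hat u_i\in U$, define
$$\hat f(x,u)=\min_{1\le i\le q}\Big[g_i(x,u)+\max\big(0,\phi_i(x,u)-\phi_i(x,\hat u_i)\big)\Big].\tag{2}$$
For $q=1$, this is the approximator of [1]. A bracket in (2) is an *extended parameterized log-sum-exp* (EPLSE) network if $\phi_i$ is a neural network and $g_i$ has the form
$$T\log\sum_{l=1}^{I}\exp\frac{\langle a_l(x),u\rangle+b_l(x)}{T},\qquad a_1\equiv0,\quad T>0,$$
where $a_l,b_l$ are neural networks.

**Definition 2 (Accuracy and cost).** The approximator has *accuracy $\epsilon$ at tolerance $\tau\in(0,\epsilon]$* if $|\hat f(x,u)-f(x,u)|\le\epsilon$ for all $(x,u)$ and all outputs satisfying
$$g_i(x,\hat u_i)\le\min_{u'}g_i(x,u')+\tau,\qquad i=1,\dots,q.$$
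Its *cost* is $L/\tau$, where $L\ge1$ is a common Lipschitz constant of the $g_i$ in $x$. The number $K_q(\epsilon)$ is the supremum over $f\in\mathcal F$ of the infimal cost of accuracy $\epsilon$.

For networks of fixed depth with Lipschitz activations, $L$ is polynomially bounded in the size and the largest weight. Thus an exponential cost forces the size, the weights, or the inverse tolerance to be exponential. The problem is to determine the growth of $K_q$.

## III. Main results

**Theorem 1 (Three regimes).** The following statements hold, with (a)–(c) understood for all sufficiently small $\epsilon$.

- **(a)** If $2q>n$, then $K_q(\epsilon)\le C\epsilon^{-m-3}$.
- **(b)** If $q\ge2$, then $K_q(\epsilon)\le\exp(\epsilon^{-C})$.
- **(c)** If $2q\le n$ and $m\ge4q$, then $K_q(\epsilon)\ge\exp(c/\epsilon)$.
- **(d)** If $n\ge2$ and $m\ge5$, then $k\mapsto K_1(1/k)$ has no computable upper bound.

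The upper bounds are attained by EPLSE networks with $I=2m+1$ and ReLU subnetworks of depth at most $C$. Their size is at most $\epsilon^{-C}$ in (a) and $\exp(\epsilon^{-C})$ in (b). The lower bounds hold already for objectives with unique minimizers.

*Proof.* Combine Lemma 2 with Theorems 3, 4, and 5 and Proposition 6. ∎

Parts (b) and (c) are the main contributions. Part (d) is a classical argument, included for comparison.

### A. Reduction to candidate lists

**Lemma 2.** Let $f\in\mathcal F$ and $0<\epsilon\le1$.

1. An approximator of accuracy $\epsilon$ and cost $\kappa$ yields a $3\epsilon$-list of $q$ maps that are $C\kappa$-Lipschitz.
2. An $\epsilon$-list of $q$ maps that are $\Lambda$-Lipschitz, with $\Lambda\ge1$, yields an EPLSE approximator of accuracy $C\epsilon$ and cost at most $C\Lambda\epsilon^{-3}$. It has $I=2m+1$, depth at most $C$, and size at most $C(\Lambda/\epsilon)^{n+m}$.

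*Proof.* 1) Fix $x$ and admissible outputs, and choose $i$ minimizing $g_i(x,\hat u_i)$. For every $u$,
$$f(x,\hat u_i)\le g_i(x,\hat u_i)+\epsilon\le\hat f(x,u)+\tau+\epsilon\le f(x,u)+3\epsilon.$$
It remains to choose admissible outputs that are Lipschitz in $x$. Triangulate $X$ with mesh $2/\lceil4\kappa\rceil$, and let $h_i$ linearly interpolate exact minimizers of $g_i$ at the vertices. A minimizer at a vertex is a $\tau$-minimizer throughout every adjacent simplex. By convexity, $h_i(x)$ is admissible. Moreover, $h_i$ is $C\kappa$-Lipschitz.

2) Let $\tilde h_i$ and $\phi$ be piecewise linear interpolants of $h_i$ and $f$ with error at most $\epsilon$. Their Lipschitz constants are at most $C\Lambda$ and $C$. They are ReLU networks of the stated size and depth, since each nodal basis function is a scaled translate of
$$\max\big(0,\,1-\max(0,y_1,y_2,\dots)+\min(0,y_1,y_2,\dots)\big).$$
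Set $\phi_i=\phi$ and
$$g_i(x,u)=\phi(x,\tilde h_i(x))+\epsilon\log\Big(1+2\sum_{l=1}^m\cosh\big(u_l-\tilde h_{i,l}(x)\big)\Big).$$
This has the required form with $T=\epsilon$, and it is $C\Lambda$-Lipschitz in $x$. It exceeds its minimum over $u$ by at least $c\epsilon\|u-\tilde h_i(x)\|^2$. For $\tau=c\epsilon^3$, every admissible output is therefore within $\epsilon$ of $\tilde h_i(x)$.

The $i$-th bracket in (2) is then within $C\epsilon$ of $\max(f(x,h_i(x)),f(x,u))$. The minimum of these numbers over $i$ is within $\epsilon$ of $f(x,u)$. ∎

### B. More than $n/2$ convex optimizations

The next proof uses shifted grids in the manner of Ostrand [16].

**Theorem 3.** If $2q>n$ and $\epsilon\le1$, then $\Lambda_q(5\epsilon)\le C\epsilon^{-m}$.

*Proof.* Take $h_0$ as in (1), and take cubical grids of mesh $2/\lceil2/\epsilon\rceil$ on $X$ and $U$. For a grid edge $\sigma\subset X$, the cubes of $U$ meeting $h_0(\sigma)$ have connected union. Join the values of $h_0$ at the endpoints of $\sigma$ by a polygonal path through a chain of distinct such cubes. Its length is at most $C\epsilon^{1-m}$.

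Traversing these paths at constant speed defines a $C\epsilon^{-m}$-Lipschitz map $H$ on the union of the grid edges. Extend $H$ coordinatewise to a map $X\to U$ with the same Lipschitz constant.

Divide every grid interval of $[-1,1]$ into $q$ equal parts. Let $\rho_i$ be the continuous map that fixes the grid points, is affine on the $i$-th part of each interval, and is constant on the other parts. Apply $\rho_i$ coordinatewise and put $h_i=H\circ\rho_i$. The map $\rho_i$ is $q$-Lipschitz and moves points by at most $\epsilon$.

Each coordinate of $x$ lies in the interior of an $i$-th part for at most one $i$. Since $n<2q$, some $i$ has at most one such coordinate. Then $\rho_i(x)$ lies on a grid edge, and (1) applies to $(x,h_i(x))$. ∎

### C. Two convex optimizations

**Theorem 4.** For all $n,m$ and $\epsilon\le1/2$, one has $\Lambda_2(5\epsilon)\le\exp(\epsilon^{-C})$.

*Proof.* See Appendix A. ∎

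No modulus of continuity of $h_0$ enters this bound. The proof uses $h_0$ only to specify finitely many cells and to certify that certain integer linear systems are solvable.

## IV. Worst-case examples

Both examples have the form
$$f(x,u)=\operatorname{dist}\big((x,u),\operatorname{Graph}(u^\star)\big)\tag{3}$$
for a continuous map $u^\star:X\to U$. Such an objective belongs to $\mathcal F$, equals its own regret, and has the unique minimizer $u^\star(x)$.

### A. Case 1: At most $n/2$ convex optimizations

The minimizer below doubles a winding number across each of about $1/\epsilon$ rings. Repeated doubling is a familiar source of exponential complexity for a single map. A product of differential forms shows that $q$ maps cannot share the work.

**Theorem 5.** Let $2q\le n$ and $m\ge4q$. For every sufficiently small $\epsilon$, there is an objective (3) such that every Lipschitz $\epsilon$-list of $q$ maps has Lipschitz constant at least $\exp(c/\epsilon)$. If $(h_1,\dots,h_q)$ is also piecewise affine, it has at least $\exp(c/\epsilon)$ pieces.

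*Proof.* **(Step 1: The objective.)** Let $N=\lfloor1/(100\epsilon)\rfloor\ge2$. For $z\in\mathbb C$, put $t=2N(1-|z|)$. Fix a smooth $b:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals 1 on $[-3/4,3/4]$. Define $a=(a_0,a_1):\mathbb C\to\mathbb C^2$ by
$$a_l(z)=\sum_{\substack{1\le j\le N\\ j\equiv l\ (\mathrm{mod}\ 2)}}b(t-j)\,(z/|z|)^{2^j}.$$
The summands have disjoint supports that avoid $z=0$. Write the first $2q$ coordinates of $x$ as $z_1,\dots,z_q\in\mathbb C$, and set
$$u^\star(x)=(a(z_1),\dots,a(z_q),0,\dots,0).$$

For $(z,v)\in\mathbb C\times\mathbb C^2$, write $w_0=z/|z|$ and $w_j=v_{j\bmod2}$ for $1\le j\le N$. Call $(z,v)$ *good* if it is within $\epsilon$ of some point $(z',a(z'))$. In that case $|t-t'|\le2\sqrt2N\epsilon<1/12$. Consequently,
$$\big|w_j-(z'/|z'|)^{2^j}\big|\le1/20\quad\text{whenever }|t-j|\le2/3,\ \ 0\le j\le N.\tag{4}$$

**(Step 2: An almost closed form.)** Fix a smooth 1-form $\vartheta$ on $\mathbb C$ equal to $d\arg w$ for $|w|\ge1/2$. Fix a smooth function $\Psi$ on $\mathbb C$ equal to the principal argument for $|w-1|\le1/2$. Fix a smooth function $\chi$ equal to 0 on $(-\infty,1/3]$ and to 1 on $[2/3,\infty)$. Put
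$$\vartheta_j=w_j^*\vartheta,\qquad\psi_j=\Psi(w_{j+1}\bar w_j^{\,2}),\qquad\chi_j=\chi(t-j)\ \ (j\ge0),\qquad\chi_{-1}=1.$$
Define a smooth 1-form on $\mathbb C^3$ by
$$\omega=\sum_{j=0}^N2^{-j}(\chi_{j-1}-\chi_j)\vartheta_j+\sum_{j=0}^{N-1}2^{-j-1}\psi_j\,d\chi_j.$$
The terms involving $w_0$ vanish near $z=0$. Differentiation gives
$$\begin{aligned}d\omega={}&\sum_{j=0}^N2^{-j}(\chi_{j-1}-\chi_j)\,d\vartheta_j\\&+\sum_{j=0}^{N-1}2^{-j-1}d\chi_j\wedge(\vartheta_{j+1}-2\vartheta_j-d\psi_j)-2^{-N}d\chi_N\wedge\vartheta_N.\end{aligned}$$

Consider a good point. By (4), $|w_j|>1/2$ whenever $\chi_{j-1}\ne\chi_j$, so the first sum vanishes. If $d\chi_j\ne0$ and $j<N$, then (4) applies to both $j$ and $j+1$. It gives $|w_{j+1}\bar w_j^{\,2}-1|<1/2$, and hence $d\psi_j=\vartheta_{j+1}-2\vartheta_j$. Thus the second sum also vanishes. On $[-1,1]^6$, it follows that
$$|d\omega|\le CN\ \text{ everywhere},\qquad|d\omega|\le CN2^{-N}\ \text{ at good points}.\tag{5}$$

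**(Step 3: A product of forms.)** Let $h_1,\dots,h_q$ be a Lipschitz $\epsilon$-list. Restrict it to the slice $X'=[-1,1]^{2q}\times\{0\}$. Let $y_i(x)\in\mathbb C^3$ consist of $z_i$ and the $i$-th block of four real coordinates of $h_i(x)$. For every $x$, at least one $y_i(x)$ is good.

Put $\omega_0=(1-\chi_0)\,d\arg z$. Then $\int_{\mathbb C}d\omega_0=2\pi$, and both $d\omega_0$ and $\omega-\omega_0$ vanish for $|z|\ge1-1/(6N)$. It follows that
$$\int_{X'}y_1^*d\omega\wedge\dots\wedge y_q^*d\omega=(2\pi)^q.\tag{6}$$
Indeed, replace the factors $y_i^*d\omega$ by $z_i^*d\omega_0$ one at a time. Each replacement changes the integrand by the differential of a form compactly supported in the open unit polydisc. Stokes' theorem proves (6) for smooth maps, and mollification extends it to Lipschitz maps.

Let $V$ be the $2q$-dimensional volume of the graph of $(h_1,\dots,h_q)$ over $X'$. By (5), the left side of (6) is the integral over this graph of a form of norm at most $CN^q2^{-N}$. Therefore,
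$$V\ge c\,2^N/N^q.$$
A $\Lambda$-Lipschitz list has $V\le C(1+\Lambda)^{2q}$. Each affine piece contributes at most $C$ to $V$, because it lies in the intersection of a $2q$-plane with a fixed cube. Both claims follow. ∎

A ReLU network of fixed depth and input dimension has polynomially many pieces in its size. Thus, if the candidates are computed directly by such networks, exponential size is necessary even with unrestricted real weights.

### B. Case 2: A single convex optimization

**Proposition 6.** If $n\ge2$ and $m\ge5$, then $k\mapsto\Lambda_1(1/k)$ has no computable upper bound.

*Proof.* This is the standard relation between filling loops and the word problem [9], [18]. Extra coordinates can be ignored, so let $n=2$ and $m=5$. By the Novikov–Boone theorem and general position, the interior of $U$ contains a finite 2-complex $Y$ whose fundamental group has unsolvable word problem. A neighborhood of $Y$ has a Lipschitz retraction onto $Y$.

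Given a contractible edge loop of length $\ell\ge1$, let $u^\star:X\to Y$ be a contraction of it. Choose $u^\star$ to traverse the loop at constant speed on $\partial X$ and to be radially constant outside $\frac12X$.

Let $h$ be a $\Lambda$-Lipschitz map of regret at most $1/(C_0\ell)$ for (3), where $C_0$ is a large fixed integer. Both $h$ and the linear homotopy from $h|_{\partial X}$ to the loop lie in the neighborhood of $Y$. Retraction and simplicial approximation contract the loop with at most $C(\Lambda+\ell)^2$ triangles. A computable bound on $\Lambda_1$ would therefore solve the word problem by finite search. ∎

## V. Conclusion

For $n\ge2$ and $m>2n$, the worst-case cost of the PCM method has three regimes. It has no computable bound with one convex optimization, it is exponential with $2\le q\le n/2$, and it is polynomial with $q>n/2$. The same regimes govern the Lipschitz constants of directly learned candidate minimizers.

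Some limitations remain. The power of $1/\epsilon$ in the exponential regime is not determined, and the lower bound does not cover $m<4q$. The results concern uniform error rather than mean error. Finally, an exponential Lipschitz constant does not exclude polynomial size at unbounded depth, and whether two such networks suffice is left open.

## Appendix A: Proof of Theorem 4

In both appendices, $N\ge2$ is a size parameter, and all dimensions are bounded in terms of a fixed integer $d$. A number is *polynomial* if it is at most $N^C$, and *moderate* if its absolute value is at most $\exp(N^C)$. In each implication, the exponent in the conclusion depends only on $d$ and the exponents in the hypotheses. All inductions have length bounded in terms of $d$.

Abstract simplicial complexes carry the metric of their standard embedding, with the vertices at the unit coordinate vectors. A map or homotopy is *moderate* if it has a common moderate Lipschitz constant on all cells. Three elementary facts are used.

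- **(F1)** Homotopy extension preserves moderateness, since it applies a fixed Lipschitz retraction on each cell, one skeleton at a time. So does simplicial approximation on a regular subdivision with moderately many simplices, together with the linear homotopy to the approximation; see [14].
- **(F2)** A concatenation of moderately many moderate homotopies is moderate. A sum of moderately many moderate based maps of $S^k$ is moderate. For $k\ge2$, reordering the summands and canceling opposite ones can be done by a moderate homotopy, using at most quadratically many adjacent transpositions.
- **(F3)** A solvable integer linear system of polynomial dimensions with moderate entries has a moderate integer solution. Its kernel has a moderate basis [17].

The following lemma is proven in Appendix B.

**Lemma 7.** Let $Y$ be a simplicial complex of dimension at most $d$ with at most $N$ simplices. Suppose that its identity is moderately homotopic to a map $\nu$ that is constant on the 1-skeleton. For $1\le k\le d$, the group $\pi_k(Y)$ can be written as a direct sum of polynomially many cyclic groups, each infinite or of moderate order, so that:

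1. The class of a moderate map $S^k\to Y$ has moderate coordinates.
2. A class with moderate coordinates has a moderate representative.
3. A moderate null-homotopic map $S^k\to Y$ has a moderate extension to the ball. This also holds for $k=0$.

*Proof of Theorem 4.* **(Step 1: The target complexes.)** Take $h_0$ as in (1), and triangulate $X$ and $U$ with mesh $2/\lceil2/\epsilon\rceil$. For a simplex $\sigma$ of $X$, let $\operatorname{st}\sigma$ be the union of the relative interiors of the simplices meeting $\sigma$. Let $F_\sigma$ be the smallest subcomplex of $U$ containing $h_0(\operatorname{st}\sigma)$. These complexes are connected and increase with $\sigma$. By (1),
$$\operatorname{reg}(x,u)\le5\epsilon\qquad(x\in\sigma,\ u\in F_\sigma).\tag{A.1}$$

Let $J_\sigma=F_\sigma*F'_\sigma$ be the join of two copies of $F_\sigma$, regarded as a subcomplex of $U*U'$. Take $d=n+2m+1$, and take $N\le\epsilon^{-C}$ large enough to bound the numbers of cells of $U*U'$ and $X\times U$.

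Each $J_\sigma$ satisfies the hypothesis of Lemma 7. Indeed, choose vertices $a_0\in F_\sigma$ and $b_0\in F'_\sigma$. The subcomplex $(F_\sigma*b_0)\cup(a_0*F'_\sigma)$ consists of two cones meeting in an edge, so it has a moderate contraction. Every remaining edge $ab$ can be moved into it, relative to its endpoints, across the triangles joining $b$ to a simple edge path from $a$ to $a_0$. Now apply (F1). In particular, $J_\sigma$ is simply connected, so base points of its homotopy groups can be ignored.

Let $E$ be the smallest subcomplex of the product cell structure on $X\times U$ containing $\operatorname{Graph}(h_0)$. Let $p:E\to X$ be the projection, and write $J_e=J_{p(e)}$ for a cell $e$ of $E$. A map or homotopy on a subcomplex of $X$ or $E$ is *carried* if it sends each cell into its assigned complex $J_\sigma$ or $J_e$. Homotopy extension, performed cell by cell, preserves this property.

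Define carried maps $\iota:E\to U*U'$ and $s^\star:X\to U*U'$ by
$$\iota(x,u)=u\ \text{ in the first copy},\qquad s^\star(x)=h_0(x)\ \text{ in the second copy}.$$
The map $\iota$ is moderate. The segments of the join give a carried homotopy
$$s^\star p\simeq\iota,\tag{A.2}$$
for which no bound is known.

Write $X^k,E^k$ for the $k$-skeleta. Let $G_k$ be the fundamental group, based at $\iota$, of the space of carried maps on $E^k$. Two statements are proven by induction for $0\le k\le n$.

- **(I)** There are a moderate carried map $s_k$ on $X^k$ and a moderate carried homotopy $H_k$ from $s_kp$ to $\iota$ on $E^k$.
- **(II)** The group $G_k$ is nilpotent of class at most $k$, and it is generated by polynomially many moderate loops.

For $k=0$, choose vertices and edge paths; the group $G_0$ is trivial. Assume both statements for some $k<n$.

**(Step 2: The partial map has the correct homotopy class.)** The map $x\mapsto(x,h_0(x))$ sends $\sigma$ into $p^{-1}(\sigma)$. Cellular approximation within these subcomplexes gives a cellular map $\bar h:X\to E$ with the same property. Since $p\bar h(\sigma)\subset\sigma$, the linear homotopy from $p\bar h$ to the identity preserves every simplex. Therefore, on $X^k$, there are carried homotopies
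$$s_k\simeq s_kp\bar h\simeq\iota\bar h\simeq s^\star p\bar h\simeq s^\star.$$
Thus $s_k$ extends to a carried map $\bar s$ on $X$ that is carried-homotopic to $s^\star$. By (A.2), there is a carried homotopy $\bar H$ from $\bar sp$ to $\iota$ on $E$. Only the existence of $\bar s$ and $\bar H$ will be used.

**(Step 3: A linear system.)** By Step 2 and Lemma 7(3), $s_k$ has a moderate carried extension $s'$ to $X^{k+1}$. Orient the cells and put
$$A=\bigoplus_e\pi_{k+1}(J_e),\qquad B=\bigoplus_\sigma\pi_{k+1}(J_\sigma),$$
where $e$ and $\sigma$ range over the $(k+1)$-cells of $E$ and $X$.

Let $s$ be a carried extension of $s_k$ to $X^{k+1}$, and let $H$ be a carried homotopy from $s_kp$ to $\iota$ on $E^k$. The maps $sp$, $H$, and $\iota$ together define a map $\partial(e\times[0,1])\to J_e$ for each $e$. Their classes form the difference cochain $D(s,H)\in A$. It vanishes exactly when $H$ extends to a carried homotopy from $sp$ to $\iota$ on $E^{k+1}$.

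The same construction for loops at $\iota$ gives a homomorphism $\Delta:G_k\to A$. For $\beta\in B$, let $s'+\beta$ be obtained by adding the sphere $\beta_\sigma$ inside each $\sigma$. Up to carried homotopy relative to $X^k$, every extension has this form. Additivity of difference cochains gives
$$D(s'+\beta,H_k\gamma)=D(s',H_k)+p^\#\beta+\Delta\gamma.$$
Here $(p^\#\beta)_e=\pm\beta_\sigma$ if $e$ is the product of $\sigma$ and a vertex. For all other $e$ this component is zero, because $p(e)\subset X^k$.

Let $\gamma_1,\dots,\gamma_l$ be the generators from (II), and consider
$$D(s',H_k)+p^\#\beta+\sum_ia_i\,\Delta\gamma_i=0,\qquad\beta\in B,\ a\in\mathbb Z^l.\tag{A.3}$$
This system is solvable. Indeed, $D(\bar s,\bar H)=0$, and $\bar H|_{E^k}$ is homotopic as a path to $H_k\gamma$ for some $\gamma\in G_k$.

Add one unknown for each finite cyclic summand of $A$. By Lemma 7(1), (A.3) becomes an integer system of polynomial dimensions with moderate entries. Choose a moderate solution by (F3).

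By Lemma 7(2), $s_{k+1}=s'+\beta$ can be taken moderate. The homotopy $H_k\gamma_1^{a_1}\cdots\gamma_l^{a_l}$ is moderate by (F2), and its difference cochain vanishes. Lemma 7(3) extends it moderately over every $e\times[0,1]$. This proves (I) for $k+1$.

**(Step 4: Generators.)** Restriction to $E^k$ gives an exact sequence
$$\bigoplus_e\pi_{k+2}(J_e)\longrightarrow G_{k+1}\longrightarrow G_k\xrightarrow{\ \Delta\ }A.$$
The image of the first map consists of the classes of loops that are stationary on $E^k$. This image is central. To see this, let $\zeta$ be such a loop and $\gamma$ any loop. Both $\zeta\gamma$ and $\gamma\zeta$ are obtained from $\gamma$ by adding the same sphere in each $e\times[0,1]$, and the place of attachment is immaterial because $J_e$ is simply connected. Hence $G_{k+1}$ is nilpotent of class at most $k+1$.

Since $G_k$ is nilpotent of class at most $k$, its commutator subgroup is generated by the left-normed commutators of weights $2,\dots,k$ in the $\gamma_i$. The group $\ker\Delta$ is generated by these commutators and the products $\gamma_1^{a_1}\cdots\gamma_l^{a_l}$, where $a$ runs through generators of the lattice
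$$\Big\{a\in\mathbb Z^l:\sum_ia_i\,\Delta\gamma_i=0\Big\}.$$
By (F2) and (F3), these can be chosen to be polynomially many moderate loops. Each extends to a moderate loop on $E^{k+1}$ by Lemma 7(3). Adding the generators of the groups $\pi_{k+2}(J_e)$, represented by Lemma 7(2), proves (II) for $k+1$.

**(Step 5: The two candidates.)** Write the moderate map $s_n$ in join coordinates as $(1-t)u_1+tu_2$. The function $t$ and the $\mathbb R^m$-valued functions $v_1=(1-t)u_1$ and $v_2=tu_2$ are affine on the simplices of the join. They are therefore moderately Lipschitz functions of $x$. Put
$$h_1=\frac{v_1}{\max(1-t,1/2)},\qquad h_2=\frac{v_2}{\max(t,1/2)}.$$
These are moderately Lipschitz maps into $U$. For $x\in\sigma$, one has $h_1(x)\in F_\sigma$ if $t\le1/2$, and $h_2(x)\in F_\sigma$ otherwise. By (A.1), they form a $5\epsilon$-list. ∎

## Appendix B: Proof of Lemma 7

The cases $k=0,1$ follow from simplicial approximation and the homotopy to $\nu$. Let $k\ge2$. Order the vertices of $Y$ and regard $Y$ as a simplicial set. All chains and cochains are normalized.

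The following theorem of Čadek, Krčál, Matoušek, Vokřínek, and Wagner [11] is used. For fixed $d$ and a finite simply connected complex $Y$, cyclic decompositions of $\pi_j=\pi_j(Y)$, $j\le d+1$, are computable in polynomial time. Moreover, there are Postnikov stages $P_1=\mathrm{pt},P_2,\dots,P_{d+1}=P$ with the following properties.

- **(P1)** A simplicial map $S\to P_j$ consists of a map $\lambda:S\to P_{j-1}$ and a cochain $c_j\in C^j(S;\pi_j)$ with $\delta c_j=\lambda^*\mathbf k_{j-1}$. The cocycle $\mathbf k_{j-1}$ can be evaluated in polynomial time.
- **(P2)** A polynomial-time simplicial map $\varphi:Y\to P$ induces isomorphisms on $\pi_j$ for $j\le d+1$. The higher homotopy groups of $P$ vanish.
- **(P3)** In any fixed range of degrees, $C_*(P)$ is chain homotopy equivalent, by polynomial-time maps and homotopies, to a free complex $Q_*$ whose bases and boundary matrices are computable in polynomial time.

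Simplices of $P$ are encoded by their cochain values in binary. Call a simplex *moderate* if these values are moderate. Call a chain *moderate* if it has moderately many moderate simplices with moderate coefficients. By linearity, the operators in (P3) preserve moderateness.

Let $M$ be the simplicial mapping cylinder of $\varphi$, with $Y$ as its free end. All simplices coming from $Y\times\Delta^1$ count as moderate. Statements about moderate simplices are uniform: for a simplex of encoding length $\ell$, they apply with $N+\ell$ in place of $N$.

**(Step 1: A chain contraction.)** By (P2), $H_j(M,Y)=0$ for $j\le d+1$. By (P3) and the prism operator, there are chain maps $\alpha:C_*(M)\to Q_*$ and $\beta:Q_*\to C_*(M)$, and a homotopy $\theta$, all preserving moderateness, such that
$$1-\beta\alpha=\partial\theta+\theta\partial.$$

Let $z$ be a moderate relative cycle of degree $j\le d+1$. Since $H_j(M,Y)=0$, the system
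$$\partial y=\partial z,\qquad\alpha(z-y)=\partial v,\qquad y\in C_j(Y),\ v\in Q_{j+1},$$
is solvable. It has a moderate solution by (F3). Then
$$z-y=\partial\big(\beta v+\theta(z-y)\big),$$
so $z$ has a moderate relative filling.

For each nondegenerate simplex $e$ outside $Y$, in order of dimension, let $\eta e$ be such a filling of the relative cycle $e-\eta\partial e$. This defines an operator on $C_*(M,Y)$ that preserves moderateness and satisfies
$$\partial\eta+\eta\partial=1\quad\text{in degrees at most }d+1.\tag{B.1}$$

**(Step 2: A map back to $Y$.)** The map $\nu$ is now extended to a map $r:Y\cup M^{d+1}\to Y$ that is moderate on moderate simplices. Let $r$ be constant on the 1-skeleton and on the 2-simplices outside $Y$.

Suppose that $r$ is defined on $Y\cup M^j$, where $2\le j\le d$. For a $(j+1)$-simplex $e$, let $o(e)$ be the based map $r|_{\partial e}:S^j\to Y$. Write $\sim$ for the existence of a moderate based homotopy. By (F2), $o$ extends additively to moderate chains, up to $\sim$. If a moderate $e$ is degenerate or lies in $Y$, then $o(e)\sim0$. Thus $o$ is defined on moderate relative chains.

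Two identities of obstruction theory hold up to $\sim$:

- For a moderate $(j+2)$-simplex $e'$, one has $o(\partial e')\sim0$.
- Adding moderate spheres to the facets of $e$ changes $o(e)$ by their alternating sum.

Each identity is realized by a fixed piecewise linear homotopy in a fixed finite complex, followed by a moderate map. The two complexes are the $j$-skeleton of $\Delta^{j+2}$ and $\partial\Delta^{j+1}$ with spheres attached at vertices. Base-point paths contribute nothing, because $r$ is constant on the 1-skeleton.

Modify $r$ on each nondegenerate $j$-simplex $e''$ outside $Y$, relative to its boundary, by adding the sphere $-o(\eta e'')$. By (B.1), the new obstruction on a $(j+1)$-simplex $e$ outside $Y$ satisfies
$$o_{\rm new}(e)\sim o(e)-o(\eta\partial e)\sim o(\partial\eta e)\sim0.$$
This moderate null-homotopy extends $r$ over $e$, which completes the induction.

**(Step 3: Proof of part 2.)** Given $a\in\pi_k$ with moderate coordinates, define a map $\partial\Delta^{k+1}\to P$ by (P1). Let $c_k$ equal $a$ on one positively oriented facet, and let all other cochain values be zero. This map represents $a$ and has moderate simplices. By (P2), it is homotopic in $Y\cup M^{k+1}$ to a map into $Y$ of class $a$. Since $r|_Y=\nu\simeq\mathrm{id}$, its composite with $r$ is a moderate representative of $a$.

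**(Step 4: Proof of parts 1 and 3.)** By (F1), a moderate map of $S^k$ may be replaced by a simplicial map $g:S\to Y$. Here $S$ is a regular subdivision of $\partial\Delta^{k+1}$ with moderately many simplices. Order its vertices compatibly with $g$.

Every moderate cocycle $w$ on $S$ of degree $j$, with $0<j<k$, has a moderate primitive. Indeed, the $(k-1)$-skeleton misses a ball whose inverse radius is moderate. Pushing away from this ball gives a moderate null-homotopy of that skeleton in the sphere. Its simplicial approximation gives a moderate operator $\theta'$ with $\partial\theta'+\theta'\partial=1$ in degrees $1,\dots,k-1$, and $w\theta'$ is the primitive. In degree $k$, a moderate cocycle with total sum zero also has a moderate primitive, obtained by summing along a spanning tree of the dual graph.

Let $\hat S$ be the cone on $S$ from the barycenter of $\Delta^{k+1}$. Write $\varphi g=(c_2,c_3,\dots)$, and extend this map over $\hat S$ one stage at a time. Suppose that an extension $\lambda:\hat S\to P_{j-1}$ with moderate simplices has been found. The cocycle $\lambda^*\mathbf k_{j-1}$ is moderate by (P1), and coning gives a moderate primitive $b$ on $\hat S$. Thus $c_j-b|_S$ is a moderate cocycle on $S$.

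If $j<k$, write this cocycle as $\delta a$ with $a$ moderate, and extend $a$ by zero. Then $b+\delta a$ defines the extension to $P_j$.

If $j=k$, the map $(\lambda,b)|_S$ is null-homotopic, and $(\lambda,c_k)|_S$ differs from it by the cocycle $c_k-b$. Hence the class of $g$ is
$$\langle c_k-b,[S]\rangle\in\pi_k.$$
Its coordinates are moderate, which proves part 1.

If this class is zero, the cocycle again has a moderate primitive, and the extension to $P_k$ is obtained as before. For $j>k$, take the zero cochain, which is allowed because $\dim\hat S=k+1$. The result is an extension $\hat S\to P$ of $\varphi g$ with moderate simplices.

Composing it with $r$ extends $r\varphi g$ moderately over the ball, since the simplices of $\hat S$ are affine images of standard simplices with moderate distortion. Finally, $r$ applied to the mapping cylinder gives a moderate homotopy $\nu g\simeq r\varphi g$, and $g\simeq\nu g$ moderately by hypothesis. This proves part 3. ∎
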